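# A Short Proof of the Rate–Reliability Tradeoff for Deterministic Identification over Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colomer, Deppe, Boche and Winter proved that a deterministic identification code over a linear Gaussian channel, with at least two messages and both error exponents at least $E\ge(\ln16)/n$, has rate at most $\frac12\log(8\nu_{\max}P/E)$. We derive this from Jensen's inequality and one comparison of volumes. The proof also allows $E$ to be the larger of the two exponents. The same lemma gives their converse for asymmetric errors, under a finite-length restriction that cannot be removed altogether. Finally, for channel eigenvalues bounded away from $0$ and $\infty$ and $(\ln16)/n\le E\le1$, we show that the optimal rate is $\frac12\log(1/E)+O(1)$.

## I. Introduction

In identification [2], the receiver does not reconstruct the message. It only decides whether one message of interest was sent. This easier task permits far larger codes than transmission, and over continuous alphabets part of the gain survives without randomness at the encoder.

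**Definition 1.** A *deterministic identification (DI) code* of block length $n$ consists of inputs $u_1,\dots,u_N$ and measurable output sets $D_1,\dots,D_N$ such that
$$\Pr(D_i\mid u_i)\ge1-\lambda_1,\qquad \Pr(D_i\mid u_j)\le\lambda_2\quad(j\ne i).$$
Its rate is $R=\frac1n\log N$, and its error exponents are given by $\lambda_k=e^{-nE_k}$. Here $\log$ is to base 2.

Over Gaussian channels, $\log N$ can grow like $n\log n$ [3]. Colomer, Deppe, Boche and Winter [1] showed that this *linearithmic* growth is incompatible with exponentially small errors. Their main theorem [1, Thm. 2] is the bound quoted in the abstract. Its proof passes from the errors to total variation distance, then to fidelity, which is evaluated by a Gaussian integral, and then to a sphere packing. This route sees only the smaller exponent. A second converse [1, Thm. 3] therefore starts afresh, with the hypothesis testing relative entropy, Rényi divergences, another integral and an optimisation over the Rényi order.

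Later work has improved the codes. Building on galaxy codes [4], the same authors attained their bound to first order for white noise and small exponents, so that the linearithmic capacity is $\frac12$ [5]. See also [6], [7], whose full texts were not available to us for comparison.

Here we replace both chains of divergences by one lemma: the square root of $-2\ln$ of the probability of an output event is a 1-Lipschitz function of the whitened signal. Applied at a signal where a test accepts with probability $\frac12$, it gives both bounds of [1] at once, with their exact constants, whenever both errors are at most $\frac1{16}$. No integral is evaluated and no Gaussian tail is estimated. Only the final comparison of volumes is shared with [1].

The proof of the main theorem occupies Sections II, III and IV-A. The remaining subsections treat the other results of [1] and are not needed for it.

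## II. Channel model

The linear Gaussian channel maps an input $u\in\mathbb R^n$ with $\|u\|^2\le nP$ to an output with law $\mathcal N(Au,\Sigma)$, where $A$ is invertible and $\Sigma$ is positive definite. Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $M=A^\top\Sigma^{-1}A$.

Multiplying the output by $\Sigma^{-1/2}$ is reversible, so we may take the channel to be
$$Y=v+Z,\qquad v=\Sigma^{-1/2}Au,\qquad Z\sim\mathcal N(0,I_n).$$
We call $v$ the *signal*, write $v_i$ for the signal of $u_i$, and denote the law of $v+Z$ by $\gamma_v$. Since $\|v\|^2=u^\top Mu$, every admissible signal satisfies
$$\|v\|\le\rho:=\sqrt{n\nu_{\max}P},$$
and every $v$ with $\|v\|^2\le n\nu_{\min}P$ is admissible.

## III. Preliminaries

Suppose that $N$ admissible signals have pairwise distances at least $d>0$. The open balls of radius $d/2$ around them are disjoint and lie in a ball of radius $\rho+d/2$. Comparing volumes gives
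$$N\le(1+2\rho/d)^n.\tag{1}$$

The only other tool for the main theorem is the following.

**Lemma.** *For a set $B\subseteq\mathbb R^n$ of positive Lebesgue measure, let $f_B(v)=\sqrt{-2\ln\gamma_v(B)}$. Then $|f_B(v)-f_B(w)|\le\|v-w\|$ for all $v,w\in\mathbb R^n$.*

*Proof.* Fix $v$ and let $\mu=\mathbb E[Z\mid v+Z\in B]$. For any $h$, dividing the two densities and applying Jensen's inequality gives
$$\frac{\gamma_{v+h}(B)}{\gamma_v(B)}=\mathbb E\!\left[e^{\langle h,Z\rangle-\|h\|^2/2}\,\middle|\,v+Z\in B\right]\ge e^{\langle h,\mu\rangle-\|h\|^2/2}.$$
Equivalently,
$$f_B(v+h)^2\le f_B(v)^2-2\langle h,\mu\rangle+\|h\|^2.$$
The left side is nonnegative, so the choice $h=\mu$ shows that $\|\mu\|\le f_B(v)$. For every $h$, the right side is therefore at most $(f_B(v)+\|h\|)^2$. ∎

This fact is known in Gaussian analysis. It is a form of Wang's Harnack inequality [8], and Mossel and Neeman [9] attribute the Lipschitz formulation to Hino. What we add is its use for identification.

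## IV. Rate–Reliability Tradeoff Analysis

We first prove the converse when both errors are small. We then let one error be large, and finally construct codes.

### A. Tradeoff in the symmetric error regime

**Theorem 2.** *Consider a DI code over the linear Gaussian channel with $N\ge2$ and $E_1,E_2\ge(\ln16)/n$. For every $0<E\le\max\{E_1,E_2\}$,*
$$R\le\log\left(1+\sqrt{\frac{2\nu_{\max}P}{E}}\right)\le\frac12\log\frac{8\nu_{\max}P}{E}.$$

*Proof.* Let $i\ne j$. Since $\gamma_{v_i}(D_i)>\frac12>\gamma_{v_j}(D_i)$, continuity gives a point $w$ on the segment from $v_i$ to $v_j$ with $\gamma_w(D_i)=\gamma_w(D_i^c)=\frac12$. The Lemma, applied to $D_i^c$ and to $D_i$, gives
$$\|v_i-w\|\ge\sqrt{2nE_1}-\sqrt{2\ln2},\qquad\|w-v_j\|\ge\sqrt{2nE_2}-\sqrt{2\ln2}.$$
Adding these, and using that the smaller exponent is at least $(\ln16)/n$, we get
$$\|v_i-v_j\|\ge\sqrt{2nE_1}+\sqrt{2nE_2}-\sqrt{2\ln16}\ \ge\ \sqrt{2nE}=:d.$$
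As $2\rho/d=\sqrt{2\nu_{\max}P/E}$, the first inequality is (1). Two signals are at most $2\rho$ apart, so $1\le2\rho/d$, which gives the second. ∎

The case $E\le\min\{E_1,E_2\}$ contains [1, Thm. 2] in full. The condition $N\ge2$ is implicit there, because a one-word code makes no errors while the bound is negative for large $E$.

For bounded $\nu_{\max}P$, the consequences drawn in [1] follow. A constant exponent forces $R=O(1)$. Errors that merely tend to zero give $R\le\frac12\log n+O(1)$, by taking $E=(\ln16)/n$.

### B. Tradeoff in asymmetric error regimes

In the Stein regime $\lambda_2$ is exponentially small and $\lambda_1$ is only required to be below 1. In the Sanov regime the roles are reversed. For these regimes, [1, Thm. 3] asserts the first bound of Theorem 2, with the small error written as $2^{-nE}$.

That assertion needs a restriction at finite block length. For $n\ge2$, place any number of distinct admissible signals on a sphere about the origin, and put
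$$D_i=\{y:\langle y-v_i,v_i\rangle\ge\sqrt{2nE}\,\|v_i\|\}.$$
Then $\lambda_2<1-\lambda_1\le e^{-nE}$, with $\lambda_1<1$ independent of $N$, yet $N$ is arbitrary. (The proof in [1] uses the factor $\alpha/(1-\alpha)$ in its Rényi bound where $\alpha/(\alpha-1)$ is required.) We give a general bound, and recover the printed one once $n$ and $nE$ are large.

**Theorem 3.** *Suppose that one error of a DI code over the linear Gaussian channel is at most $e^{-nE}$ and the other is at most $\lambda\in(0,1)$. Put $\kappa=-\ln(1-\lambda)$. If $nE>\kappa$, then*
$$R\le\log\left(1+\frac{\sqrt{2\nu_{\max}P}}{\sqrt E-\sqrt{\kappa/n}}\right).\tag{2}$$
*If $n\ge100$ and $nE\ge10^4\kappa$, then*
$$R\le\log\left(1+\sqrt{\frac{2\nu_{\max}P}{E/\ln2}}\right).\tag{3}$$

Since $E/\ln2$ is the exponent to base 2, inequality (3) is the bound of [1, Thm. 3]. It also implies the version with exponents to base $e$.

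*Proof.* Assume $N\ge2$ and let $i\ne j$. Take $B=D_i$ in the Stein regime and $B=D_i^c$ in the Sanov regime. This set has probability at least $e^{-\kappa}$ under one of $v_i,v_j$ and at most $e^{-nE}$ under the other. By the Lemma,
$$\|v_i-v_j\|\ge d:=\sqrt{2nE}-\sqrt{2\kappa},$$
and (1) gives (2).

For (3) we let the balls overlap, following Blichfeldt [10]. Any five signals and any point $w$ satisfy
$$10d^2\le\sum_{i<j}\|v_i-v_j\|^2\le5\sum_i\|v_i-w\|^2.$$
Hence the open balls of radius $d\sqrt{2/5}$ around the signals cover no point more than four times. Put $q=\rho/d\ge\frac12$. Comparing volumes and using $4^{1/n}<1.014$, we obtain
$$N^{1/n}\le4^{1/n}\bigl(1+\sqrt{5/2}\,q\bigr)\le1+1.64\,q.$$
Finally, $d\ge0.99\sqrt{2nE}$ gives $(1.64\,q)^2\le1.38\,\nu_{\max}P/E$, and $1.38<2\ln2$. ∎

For bounded $\nu_{\max}P$ and fixed $\lambda$, one exponentially small error thus suffices to make the rate bounded.

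### C. Achievability

As in [4], [5], we test a word by a few projections of the output, one for each scale of distances. We do not need their nested spherical codes. Instead we thin an ordinary packing into clusters, and lift each cluster onto a sphere with one extra coordinate. The thinning is the random fragmentation of metric Ramsey theory [11], [12, Lemma 2.1], and is proved here in the form we need.

**Theorem 4.** *Let $E\ge(\ln2)/n$, and suppose that $\ell:=\frac12\log(\nu_{\min}P/E)-8$ is positive. There is a DI code over the linear Gaussian channel with $\lambda_1,\lambda_2\le e^{-nE}$ and*
$$R\ge\left(1-\frac{\lceil\ell\rceil}{n}\right)\ell.$$

*Proof.* Assume $\lceil\ell\rceil<n$, since otherwise one word suffices. Put
$$t=\sqrt{2nE},\qquad r=\tfrac12\sqrt{n\nu_{\min}P}=2^{\ell+13/2}t,$$
$$\delta_k=2^{k+5}t\quad(k\ge0),\qquad r_k=\frac{\delta_{k-1}^2}{4kt}\quad(k\ge1).$$
Then $r_1=2^8t$, $r_{k+1}\ge2r_k$, and $\sum_{k\ge1}\delta_k/r_k=\sum_{k\ge1}k2^{-k-1}=1$. Let $L$ be the first index with $r_L\ge r$, so that $L\le\lceil\ell\rceil$. Lower $r_L$ to $r$, and set $m=n-L$.

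*Thinning.* In the ball of radius $r$ about $0\in\mathbb R^m$, take a maximal set $X$ with pairwise distances greater than $\delta_0$. The closed balls of radius $\delta_0$ around its points cover that ball, so $|X|\ge(r/\delta_0)^m=2^{(\ell+3/2)m}$.

Independently for each $1\le k<L$, draw an infinite sequence of independent uniform points from the ball of radius $r+r_k+\delta_k$ about $0$. Let $c_k(x)$ be the first one within distance $r_k+\delta_k$ of $x\in X$. It is uniform in the ball of that radius about $x$. Keep $x$ if $\|x-c_k(x)\|\le r_k$ for all $k<L$. This has probability
$$\prod_{k<L}(1+\delta_k/r_k)^{-m}\ge e^{-m}\ge2^{-3m/2}.$$
Fix an outcome in which at least $2^{\ell m}$ points are kept. These are the messages, which gives the claimed rate. Put $c_L(x)=0$.

If $x,x'$ are kept and $\|x-x'\|\le\delta_k$ with $k<L$, then $c_k(x)=c_k(x')$. Indeed, each of the two centres is within $r_k+\delta_k$ of both points, so neither was drawn before the other.

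*Code.* For $1\le k\le L$ let $g_k(x)=\sqrt{r_k^2-\|x-c_k(x)\|^2}$. With $\mathbf e_k$ the standard basis of $\mathbb R^L$, define vectors in $\mathbb R^m\times\mathbb R^L$ by
$$v(x)=\bigl(x,g_1(x),\dots,g_L(x)\bigr),\qquad a_k(x)=\frac1{r_k}\bigl(x-c_k(x),\,g_k(x)\mathbf e_k\bigr).$$
Each $a_k(x)$ is a unit vector. The signal $v(x)$ is admissible because
$$\|v(x)\|^2\le r^2+\sum_{k<L}r_k^2\le\tfrac73r^2\le n\nu_{\min}P.$$
The test for $x$ is
$$D_x=\{y:\langle v(x)-y,a_k(x)\rangle\le kt\ \text{ for }k=1,\dots,L\}.$$

*Errors.* A standard normal variable exceeds $z\ge0$ with probability at most $\frac12e^{-z^2/2}$. Since $e^{-nE}\le\frac12$, we get $\lambda_1\le\frac12\sum_{k\ge1}e^{-k^2nE}\le e^{-nE}$.

Now let $x'\ne x$ be sent. Take the least $k<L$ with $\|x-x'\|\le\delta_k$, or $k=L$ if there is none. Then $\|x-x'\|>\delta_{k-1}$ and $c_k(x)=c_k(x')$. Writing $a=a_k(x)$ and $a'=a_k(x')$, we have
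$$\langle v(x)-v(x'),a\rangle=r_k\langle a-a',a\rangle=\frac{r_k}2\|a-a'\|^2\ge\frac{\delta_{k-1}^2}{2r_k}\ge2kt.$$
So $v(x')+Z\in D_x$ requires $\langle Z,a\rangle\ge kt$, which has probability at most $e^{-nE}$. ∎

Suppose that $\nu_{\min}P$ and $\nu_{\max}P$ stay between two positive constants. Then $\ell\le\frac12\log n+O(1)$. By Theorems 2 and 4, with a one-word code when $\ell\le0$, the best rate with both exponents at least $E$ is
$$\frac12\log\frac1E+O(1),\qquad\text{uniformly for }\frac{\ln16}{n}\le E\le1.\tag{4}$$
For exponents proportional to $n^{-\beta}$ with $0<\beta<1$, this gives $R/\log n\to\beta/2$, against the lower bound $\beta/4$ in [1, Thm. 6]. It also recovers the capacity $\frac12$ of [5].

**Remark 5.** When the exponents are not small, the distance decoder of [1, Thm. 4] can give better constants than Theorem 4. We have no different method for it, but whitening shortens its analysis.

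The proof in [1] tacitly uses $\|Au\|\ge\|u\|$ for all $u$, and Theorem 2 shows that some condition on $A$ is needed. Under this one, $p:=P/\|\Sigma\|_{\mathrm{op}}\le\nu_{\min}P$. Let $\tau>0$, $b=\sqrt{E_1}\le1$ and $\epsilon^2=(1+\tau)b/p$. The rate claimed in [1] is $\log\frac{1-\epsilon}{2\epsilon}$, so we may assume $\epsilon\le\frac13$.

A maximal $2\epsilon\sqrt{np}$-separated set of signals of norm at most $\sqrt{np}$ has the larger rate $R\ge\log\frac1{2\epsilon}$. Accept $i$ when $\|y-v_i\|^2\le n(1+4b)$. Both errors follow from Markov's inequality and the identity
$$\mathbb E\,e^{-\theta\|Z+h\|^2/2}=(1+\theta)^{-n/2}e^{-\theta\|h\|^2/(2+2\theta)}\qquad(\theta>-1).$$
For $h=0$ and $1+\theta=(1+4b)^{-1}$ we get $\frac2n\ln\lambda_1\le\ln(1+4b)-4b\le-2E_1$. For $\|h\|^2\ge4n(1+\tau)b$ and $\theta>0$ we get
$$\tfrac2n\ln\lambda_2\le\theta(1+4b)-\ln(1+\theta)-\frac{4\theta(1+\tau)b}{1+\theta}\le-4\theta\tau b+\frac{1+p}2\theta^2,$$
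using $(1+\tau)b\le p/9$. The choice $\theta=4\tau b/(1+p)$ gives $E_2\ge4\tau^2E_1/(1+p)$, which exceeds the exponent stated in [1].

## V. Conclusions

Both converse bounds of [1] come from one property of Gaussian noise: moving the whitened signal by a distance $d$ changes $\sqrt{-2\ln\Pr(B)}$ by at most $d$, for every output event $B$ of positive probability. Measuring from a signal at which a test is undecided makes the contributions of the two errors add. No intermediate divergence is then needed, and both exponents enter the bound.

By (4), the argument loses only an additive constant in the rate when the eigenvalues are bounded away from $0$ and $\infty$ and $(\ln16)/n\le E\le1$. We have not determined that constant.
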